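# A SHARP STEP-SIZE THRESHOLD FOR THE GAUSS-NEWTON METHOD IN SYMMETRIC LOW-RANK PRODUCT APPROXIMATION OF INDEFINITE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gauss-Newton method of Liu, Wen and Zhang, with a fixed step size $\alpha\in(0,2)$, for approximating a symmetric matrix $A$ by a product $XX^T$ with $X\in\mathbb R^{n\times k}$. The eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of $A$ need only satisfy $\lambda_k>0$. For indefinite $A$ the iteration has cycles, and at unit step it has chaotic orbits, so no merit function decreases strictly along it. Nevertheless, its global behavior is governed by the single inequality $\alpha(\lambda_k-\lambda_n)\le2\lambda_k$. Suppose that this inequality holds, and that the method is equipped with an arbitrarily small, vanishing random perturbation and a singular value correction that acts finitely often. We prove that the objective then converges to its global minimum almost surely from every full-rank starting point. If $\lambda_k>\lambda_{k+1}$, the inequality is also necessary. For the unmodified method we establish the same threshold on an explicit unbounded region. Whether the unmodified method, in exact arithmetic, converges from almost every starting point for every indefinite $A$ that satisfies the inequality remains open.

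**Key words.** Eigenvalue decomposition, indefinite matrices, low-rank product matrix approximation, Gauss-Newton methods, over-relaxation, inertia

**AMS subject classification.** 15A18, 37C70, 65F15, 65K05

## 1. Introduction

Solvers for semidefinite programs and nearest correlation matrices repeatedly need the eigenvectors that belong to the largest positive eigenvalues of an indefinite matrix. The same need arises inside eigensolvers, because a Chebyshev filter usually turns a positive definite matrix into an indefinite one. Block algorithms suit these tasks, since they accept warm starts and parallelize well. One of the simplest is the Gauss-Newton (GN) algorithm SLRPGN of Liu, Wen and Zhang [8].

The analysis in [8] assumes $A\succ0$. It proves convergence to stationarity under a step-size rule and a correction step, and convergence of the unit-step method on a region of unspecified size. Three observations in that paper go beyond its theory: unit steps seem to work when $A$ merely has sufficiently many positive eigenvalues, the step size $1.5$ can be faster than $1$, and random starting points seem always to lead to a global minimizer. An indefinite matrix can of course be shifted. However, this requires a bound on $\lambda_n$, and it pushes a positive ratio $\lambda_{k+1}/\lambda_k$ toward one.

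Later work has concentrated on line searches, semidefinite matrices or rank one. Tran-Dinh [12] extends the method to more general objectives and obtains convergence to stationary points. Zhou, Liu and Xu [13] analyze a stochastic version for covariance matrices in the limit of infinitesimal steps. For the related scaled gradient method, Li, Zhang, Mokhtari and He [7] prove convergence to a weak form of optimality when $A\succeq0$ has rank above $k$. Jedra and Shah [4] prove global linear convergence of that method for $k=1$, and remark that their argument extends to matrices whose top eigenvalue dominates in modulus. Moon [9] treats rank-one gradient descent up to its stability limit on a certified region. We know of no global result for the fixed-step block GN method on indefinite matrices.

### 1.1. The Model and the Threshold

Let $1\le k<n$. Let $A=A^T$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ with $\lambda_k>0$, and orthonormal eigenvectors $q_1,\dots,q_n$. The symmetric low-rank product model is

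$$\min_{X\in\mathbb R^{n\times k}}\ f(X):=\tfrac12\|XX^T-A\|_F^2. \tag{1}$$

Its stationary points satisfy $AX=X(X^TX)$. Such a point attains the minimum $f^*$ exactly when $X^TX$ has eigenvalues $\lambda_1,\dots,\lambda_k$ [8, Section 2].

For full-rank $X$, put $Y=X(X^TX)^{-1}$ and $P=XY^T$. The GN direction of [8] and the resulting map are

$$S=(I-\tfrac12P)(AY-X),\qquad \mathcal T(X)=X+\alpha S. \tag{2}$$

Throughout, $0<\alpha<2$. The linearization of $\mathcal T$ at a minimizer has no eigenvalue outside the unit disk exactly when

$$\alpha(\lambda_k-\lambda_n)\le2\lambda_k. \tag{3}$$

For $\alpha=1$ this reads $\lambda_k+\lambda_n\ge0$.

### 1.2. Contributions

We show that the local condition (3) also decides global convergence. Under (3), an arbitrarily small vanishing random perturbation, together with a correction that acts finitely often, makes $f$ converge to $f^*$ almost surely from every full-rank starting point. No eigenvalue gap is needed, and equality in (3) is allowed. When $\lambda_k>\lambda_{k+1}$ and (3) fails, convergence has probability zero.

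We also prove two results that use no correction. If (3) is strict and $\lambda_k>\lambda_{k+1}$, small persistent random errors of size $\epsilon$ lead almost surely to an $O(\epsilon)$ neighborhood of the solution. In exact arithmetic, (3) guarantees convergence on an explicit region that depends only on the range of the starting point.

The proofs do not use the decrease of $f$. They follow the eigenvalues of $A$ on the orthogonal complement of the iterate. The positive ones never increase, even along chaotic orbits. A congruence between bordered matrices then excludes non-stationary limit sets near the optimal level, up to the exact threshold and including over-relaxed steps.

Several ingredients are classical. Newton iterates for quadratic matrix equations are known to overshoot in the semidefinite order [5]. The use of noise to leave unstable invariant sets goes back to [10, 11], and measure-zero arguments for saddle points appear in [6].

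### 1.3. Organization and notation

Section 2 derives the algebraic properties of $\mathcal T$, and Section 3 states the algorithms. Section 4 contains the convergence theorems and their proofs. Section 5 gives examples, and Section 6 concludes.

We write $a=1-\alpha/2$, $b=\alpha/2$ and $c=a/b$. Thus $4ab=\alpha(2-\alpha)$, and (3) is equivalent to $c\lambda_k+\lambda_n\ge0$. For full-rank $X$, let

$$G=X^TX,\quad W=XX^T,\quad \Pi=I-P,\quad Z=Y^TAY,\quad D=\Pi A\Pi .$$

The compressions of $A$ to the range of $X$ and to its orthogonal complement $X^\perp$ are $H$ and $H^\perp$. A subscript $+$ refers to $X_+=\mathcal T(X)$. Eigenvalues $\lambda_j(\cdot)$ are in descending order, and $\|\cdot\|$ is the Euclidean or spectral norm. Finally, $Q_k=[q_1,\dots,q_k]$ and $A_k=\sum_{j\le k}\lambda_jq_jq_j^T$. We use the Courant–Fischer, Weyl, Ky Fan and interlacing theorems [3] freely.

## 2. Properties of the Gauss-Newton Map

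Expanding (2) gives

$$X_+=\alpha AY+X(aI-bZ)=X(aI+bZ)+\alpha\Pi AY, \tag{4}$$

$$\|X_+\|\le a\|X\|+\alpha\|A\|/\sigma_{\min}(X). \tag{5}$$

The relation $SX^T+XS^T=A-D-W$, which is equation (33) of [8], yields

$$X_+X^T+XX_+^T=\alpha(A-D+cW), \tag{6}$$

$$W_+=(1-\alpha)W+\alpha(A-D)+\alpha^2SS^T. \tag{7}$$

Substituting (6) into $(X_+-2aX)(X_+-2aX)^T\succeq0$, we obtain

$$W_+\succeq4ab\,(A-D). \tag{8}$$

We measure progress by

$$\theta_j(X)=\max\{\lambda_j(H^\perp),0\},\quad 1\le j\le n-k,\qquad \theta_{n-k+1}(X)=0.$$

By interlacing, $\theta_j(X)\ge\max\{\lambda_{k+j},0\}$ for $j\le n-k$, with equality at the minimizers. Let $\mathcal E(X)\subset X^\perp$ be the span of the eigenvectors of $D$ with positive eigenvalues.

**PROPOSITION 2.1.** *Let $X$ and $\hat X$ have full rank, with $\operatorname{range}(X_+)\subset\operatorname{range}(\hat X)$. Then $\theta_j(\hat X)\le\theta_j(X)$ for all $j$. If equality holds for all $j$, then $\mathcal E(\hat X)=\mathcal E(X)$, and this subspace is invariant under $A$.*

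*Proof.* For $w\in\hat X^\perp$, (6) gives $w^TAw=w^TDw-c\|X^Tw\|^2$. The inequalities follow from the Courant–Fischer theorem.

Let $U$ be an orthonormal basis of $\mathcal E(\hat X)$. Then

$$\sum_j\theta_j(\hat X)=\operatorname{tr}(U^TDU)-c\|X^TU\|_F^2\le\sum_j\theta_j(X)-c\|X^TU\|_F^2.$$

Equality forces $X^TU=0$ and $\operatorname{range}(U)=\mathcal E(X)$. Multiplying (6) by $U$ then gives $AU=DU$, which proves invariance. □

For $\kappa\ge0$ and $z\in\mathbb R$, define

$$M_\kappa(X,z)=\begin{bmatrix}A-zI&X\\X^T&\kappa I\end{bmatrix},\qquad 
B_\kappa(X)=\begin{cases}A-W/\kappa,&\kappa>0,\\ H^\perp,&\kappa=0.\end{cases}$$

The matrix $M_\kappa(X,z)$ has the same nullity as $B_\kappa(X)-zI$ and exactly $k$ more positive eigenvalues. For $\kappa>0$ this follows from a Schur complement, and for $\kappa=0$ it is the inertia formula for saddle point matrices [2]. In both cases,

$$\lambda_j(B_\kappa(X))\ge\lambda_j(H^\perp)\ge\lambda_{k+j},\qquad 1\le j\le n-k. \tag{9}$$

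**PROPOSITION 2.2.** *Let $N=aI-bZ+\alpha zG^{-1}$ and $L=\begin{bmatrix}I&\alpha Y\\0&N\end{bmatrix}$. Then*

$$L^TM_\kappa(X,z)L=M_\kappa(X_+,z)+\begin{bmatrix}0&0\\0&\Delta_\kappa(X,z)\end{bmatrix}, \tag{10}$$

*where, for $\kappa=0$ and for $\kappa_*=2ab/(1+a)$,*

$$\Delta_0=\alpha^2(cI+zG^{-1}),\qquad 
\Delta_{\kappa_*}=\kappa_*(I+N)^2+\frac{4b^3}{1+a}\,Y^T(cA+zI)Y. \tag{11}$$

*Proof.* The off-diagonal block on the left of (10) is $\alpha(A-zI)Y+XN=X_+$. The lower right block is

$$\alpha^2(Z-zG^{-1})+2\alpha N+\kappa N^2=\alpha^2(cI+zG^{-1})+\kappa N^2.$$

Subtract $\kappa I$ and use $N^2-I=(I+N)^2-2(I+N)$. This gives

$$\Delta_\kappa=\kappa(I+N)^2+\big(4ab-2\kappa(1+a)\big)I+2\kappa bZ+4b(b-\kappa)zG^{-1}.$$

For $\kappa=\kappa_*$ the second term vanishes and $b-\kappa_*=b^2/(1+a)$. Since $G^{-1}=Y^TY$, (11) follows. □

We also need the linearization at a fixed point.

**PROPOSITION 2.3.** *At a full-rank stationary point, each number $1-\alpha+\alpha\lambda_j(H^\perp)/\lambda_l(H)$ is an eigenvalue of the derivative of $\mathcal T$. If $\lambda_k>\lambda_{k+1}$, then $e(X)=\|W-A_k\|_F$ satisfies $e(X_+)\le\varrho\, e(X)+O(e(X)^2)$ as $e(X)\to0$, where*

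$$\varrho=\max\big\{|1-\alpha+\alpha t/\lambda_k|:\ t\in\{0,\lambda_{k+1},\lambda_n\}\big\}. \tag{12}$$

*In that case, $\varrho<1$ exactly when (3) is strict.*

*Proof.* Since $\mathcal T(XV)=\mathcal T(X)V$ for orthogonal $V$, we may take $X=UH^{1/2}$. Here $[U,U_\perp]$ diagonalizes $A$, so that $H$ and $H^\perp$ are diagonal. Then $Z=I$ and $AY=X$. Differentiating (4) in the direction $X\Gamma+U_\perp\Xi$ gives

$$\Gamma\mapsto a\Gamma-b\Gamma^T,\qquad \Xi\mapsto(1-\alpha)\Xi+\alpha H^\perp\Xi H^{-1}.$$

This proves the first claim.

Near $A_k$, the semidefinite matrices of rank $k$ have the coordinates $(Q_k^TWQ_k,\,U_\perp^TWQ_k)$ and the smooth factor

$$X(W)=WQ_k(Q_k^TWQ_k)^{-1/2}. \tag{13}$$

The remaining block $U_\perp^TWU_\perp$ is of second order. In these coordinates, the derivative of $W\mapsto W_+$ at $A_k$ is diagonal. Its entries are $1-\alpha$ and $1-\alpha+\alpha\lambda_j/\lambda_l$ for $l\le k<j$, and their largest modulus is $\varrho$. The last claim is immediate from (12). □

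## 3. Two Fixed-Step Algorithms

For indefinite $A$, an iterate may come arbitrarily close to losing rank. As in [8], we therefore distinguish a theoretical algorithm with a correction step from a practical one without it.

Our correction $\mathcal C_\delta$ takes a thin SVD and raises every singular value below $\delta$ to $\delta$. For a rank-deficient argument, any measurable choice of singular vectors will do. The range of the result contains the range of the argument. We require

$$0<\delta^2<\alpha(2-\alpha)\lambda_k,\qquad \delta/2\ge\epsilon_0\ge\epsilon_1\ge\dots>0,\qquad \epsilon_i\to0,\qquad \epsilon_{i+1}/\epsilon_i\to1. \tag{14}$$

Both $\delta$ and the $\epsilon_i$ may be arbitrarily small. One admissible choice is $\epsilon_i=\epsilon_0/(i+1)^2$. Let $E^0,E^1,\dots$ be independent and uniformly distributed in the unit Frobenius ball of $\mathbb R^{n\times k}$.

> **Algorithm 1: A Theoretical Fixed-Step GN Algorithm**
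>
> Input $A$, $\alpha\in(0,2)$, a full-rank $X^0$, and parameters satisfying (14).
>
> For $i=0,1,2,\dots$, set $X^{i+1}=\mathcal C_\delta(\mathcal T(X^i))+\epsilon_iE^i$.

> **Algorithm 2: A Practical Fixed-Step GN Algorithm**
>
> Input $A$, $\alpha\in(0,2)$ and a full-rank $X^0$.
>
> For $i=0,1,2,\dots$, set $X^{i+1}=\mathcal T(X^i)$.

Neither algorithm shifts $A$, evaluates $f$ or adapts $\alpha$. For $\alpha=1$, Algorithm 2 is the practical version of SLRPGN.

## 4. Convergence Analysis

We state four theorems first and prove them in Subsections 4.1–4.5. All of them assume $\lambda_k>0$ and $0<\alpha<2$.

**THEOREM 4.1.** *Let $\{X^i\}$ be generated by Algorithm 1 from any full-rank $X^0$. Almost surely, the correction acts only finitely often and*

$$\theta_j(X^i)\to\max\{\lambda_{k+j},0\},\qquad 1\le j\le n-k. \tag{15}$$

*If (3) holds, then also $f(X^i)\to f^*$ almost surely.*

For Algorithm 2, define for $k\le\ell\le n$ with $\lambda_\ell>0$ the region

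$$\Omega_\ell=\{X:\ \operatorname{rank}X=k,\ \theta_{\ell-k+1}(X)<\lambda_\ell\}.$$

Thus $X\in\Omega_k$ means that $w^TAw<\lambda_k$ for all unit $w\in X^\perp$. This region is nonempty exactly when $\lambda_k>\lambda_{k+1}$.

**THEOREM 4.2.** *Algorithm 2 is well defined from every $X^0\in\Omega_\ell$.*

*(a) If (3) holds and $X^0\in\Omega_k$, then $f(X^i)\to f^*$. If (3) is strict, $e(X^i)\to0$ at a Q-linear rate no greater than $\varrho$.*

*(b) If $\alpha(\lambda_\ell-\lambda_n)<2\lambda_\ell$, then from every $X^0\in\Omega_\ell$ the iterates converge R-linearly to a full-rank stationary point. For almost every $X^0\in\Omega_\ell$, this point is a global minimizer.*

The next theorem concerns Algorithm 2 with small persistent errors, a simple model of rounding. It involves no correction step.

**THEOREM 4.3.** *Let $\lambda_k>\lambda_{k+1}$ and let (3) be strict. There are $\bar\epsilon,C>0$, depending only on $A$, $k$ and $\alpha$, with the following property. For every $\epsilon\in(0,\bar\epsilon]$ and every full-rank $X^0$, the iteration $X^{i+1}=\mathcal T(X^i)+\epsilon E^i$ is almost surely well defined and satisfies $\limsup_i e(X^i)\le C\epsilon$.*

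**THEOREM 4.4.** *Let $\lambda_k>\lambda_{k+1}$ and suppose that (3) fails. For Algorithm 1, the event $f(X^i)\to f^*$ has probability zero. For Algorithm 2, it occurs only for a null set of starting points.*

### 4.1. Compact Invariant Sets

The threshold enters through the following lemma.

**LEMMA 4.5.** *Let $\mathcal M$ be a compact set of full-rank matrices with $\mathcal T(\mathcal M)=\mathcal M$, on which every $\theta_j$ is constant. Let $\bar X\in\mathcal M$, and let $A'$ be the restriction of $A$ to $\mathcal E(\bar X)^\perp$. If $\lambda_k(A')>0$ and $c\lambda_k(A')+\lambda_n\ge0$, then $\bar X$ is stationary, and $\bar X^T\bar X$ has eigenvalues $\lambda_1(A'),\dots,\lambda_k(A')$.*

*Proof.* **Step 1: reduction.** By Proposition 2.1, $\mathcal E(X)$ is invariant under $A$ and $\mathcal E(X_+)=\mathcal E(X)$ for $X\in\mathcal M$. Its dimension is constant on $\mathcal M$. Hence $\mathcal E(X)=\mathcal E(\bar X)$ exactly when $X$ is orthogonal to $\mathcal E(\bar X)$. The points of $\mathcal M$ with this property form a compact set that $\mathcal T$ maps onto itself. Replace $\mathcal M$ by this set.

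Let $\mathcal V\subset\mathcal E(\bar X)^\perp$ be the smallest invariant subspace of $A$ that contains the ranges of all members of $\mathcal M$. An eigenvector of $A'$ orthogonal to $\mathcal V$ has a nonpositive eigenvalue, since otherwise it would lie in $\mathcal E(\bar X)$. Restricting to $\mathcal V$ therefore preserves the $k$ largest eigenvalues of $A'$. It does not change $\mathcal T$ on $\mathcal M$.

We rename the restricted matrix $A$ and its dimension $n$. Then:

- (i) $D\preceq0$ on $\mathcal M$;
- (ii) no eigenvector of $A$ is orthogonal to all members of $\mathcal M$;
- (iii) $\lambda_k>0$ and $c\lambda_k+\lambda_n\ge0$.

Steps 2 and 3 show that $n>k$ is impossible, so assume $n>k$.

**Step 2: a maximum principle.** Fix $\kappa\ge0$. Suppose that $\Delta_\kappa(X,z)\succ0$ for all $X\in\mathcal M$ and all $z>z_0$. We claim that

$$\lambda_1(B_\kappa(X))\le z_0\quad\text{for all }X\in\mathcal M. \tag{16}$$

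Otherwise, let $z>z_0$ be the maximum of $\lambda_1(B_\kappa)$ on $\mathcal M$. Take any maximizer and write it as $X_+$ with $X\in\mathcal M$. Both $M_\kappa(X,z)$ and $M_\kappa(X_+,z)$ have exactly $k$ positive eigenvalues, and the latter is singular.

Let $(w,v)$ be a null vector of $M_\kappa(X_+,z)$, and suppose that $v\ne0$. Consider the span of $(w,v)$ and the $k$ eigenvectors of $M_\kappa(X_+,z)$ with positive eigenvalues. On this span both terms on the right of (10) are nonnegative. The first vanishes only on multiples of $(w,v)$, where the second is positive. Thus $M_\kappa(X,z)$ has at least $k+1$ positive eigenvalues, a contradiction. Every null vector therefore satisfies

$$v=0,\qquad Aw=zw,\qquad X_+^Tw=0.$$

By (i), $z\le0<\lambda_k$. As $z$ is an eigenvalue of $A$, we have $z\le\lambda_{k+1}$. By (9), $z=\lambda_{k+1}$, every point of $\mathcal M$ is a maximizer, and the nullity is at least the multiplicity of $\lambda_{k+1}$. Hence the whole eigenspace of $\lambda_{k+1}$ is orthogonal to every member of $\mathcal M$. This contradicts (ii) and proves (16).

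**Step 3: the threshold.** We show that

$$H^\perp\preceq-c\lambda_kI\quad\text{on }\mathcal M. \tag{17}$$

First let $\alpha\le1$. By (7) and (i), $W_+-A\succeq(1-\alpha)(W-A)$. The minimum $m$ of $\lambda_{\min}(W-A)$ over $\mathcal M$ therefore satisfies $m\ge(1-\alpha)m$, so $m\ge0$. Thus $W\succeq A$, and hence $G\succeq\lambda_kI$, on $\mathcal M$. By (11), $\Delta_0\succ0$ for $z>-c\lambda_k$. Now (16) gives (17).

Next let $\alpha>1$, so that $c<1$. Let $\rho$ be the minimum of $\lambda_k(H)$ over $\mathcal M$. By (11), $\Delta_{\kappa_*}\succ0$ for $z>-c\rho$. Then (16) and (9) give $H^\perp\preceq-c\rho I$ on $\mathcal M$. We combine this with Aronszajn's inequality [1],

$$\lambda_k+\lambda_n\le\lambda_k(H)+\lambda_1(H^\perp).$$

This inequality is Weyl's inequality for $J^2=JPJ+J\Pi J$, where $J=(A-\lambda_nI)^{1/2}$. At a point where $\lambda_k(H)=\rho$, it yields with (iii)

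$$(1-c)\lambda_k\le\lambda_k+\lambda_n\le(1-c)\rho.$$

Hence $\rho\ge\lambda_k$, and (17) follows again.

By (17) and (iii), $H^\perp\preceq\lambda_nI$. Thus $X^\perp$ lies in the eigenspace of $\lambda_n$ for every $X\in\mathcal M$. By (i), $\lambda_n\le0<\lambda_k$, so that eigenspace has dimension at most $n-k$ and equals $X^\perp$. This contradicts (ii).

**Step 4: the case $n=k$.** Now $A\succ0$ and $\Pi=0$. By (4),

$$Z_+=Z(aI+bZ)^{-2}. \tag{18}$$

In the variable $t=\log\zeta$, each eigenvalue $\zeta$ of $Z$ evolves by $t\mapsto t-2\log(a+be^t)$. This map fixes $0$, and its derivative lies in $(-1,1)$. Hence $\|\log Z_+\|<\|\log Z\|$ unless $Z=I$. A maximizer of $\|\log Z\|$ on $\mathcal M$ has a preimage in $\mathcal M$, so $Z=I$ throughout $\mathcal M$. This means $W=A$ on $\mathcal V$, which proves the lemma. □

### 4.2. Decrease and Escape

By (5), the iterates of Algorithm 1 lie in

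$$\mathcal B=\{X:\ \sigma_{\min}(X)\ge\delta/2,\ \ \|X\|\le1+(2\alpha\|A\|/\delta+2\delta)/b\}$$

from a deterministic index on. In this subsection, $X\in\mathcal B$, $\hat X=\mathcal C_\delta(\mathcal T(X))$ and $1\le j\le n-k$. All constants depend only on $A$, $k$, $\alpha$ and $\delta$, and $C$ may change from line to line.

We use the following elementary fact. If $\|F\|<\sigma_{\min}(X)$, then $X+F=(I+FY^T)X$, and therefore

$$(X+F)^\perp=(I+YF^T)^{-1}X^\perp. \tag{19}$$

Let $d(s)$ be the distance from $s$ to the set $\{0,\lambda_1,\dots,\lambda_n\}$. Let $g$ be the smallest distance between distinct points of this set.

**LEMMA 4.6.** *There are $K>0$ and $\eta\in(0,1)$ with the following properties.*

*(a) For each $s\in[\theta_j(X),\|A\|+1]$, there is a subspace $\mathcal U\subset\hat X^\perp$ of dimension $n-k-j+1$ on which*

$$\|(A-sI)w\|^2\le K\,w^T(sI-A)w. \tag{20}$$

*(b) With $h(s)=s+\eta\,d(s)$, every $F$ with $\|F\|_F\le\delta/2$ satisfies*

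$$h(\theta_j(\hat X+F))\le\theta_j(X)+K\|F\|_F^2. \tag{21}$$

*Proof.* (a) By (8), $B=sI-A+W_+/(4ab)$ satisfies $B\succeq sI-D$. Hence $B$ has at most $j-1$ negative eigenvalues. Choose $\mathcal U\subset\hat X^\perp$ orthogonal to the corresponding eigenvectors. For $w\in\mathcal U$ we have $Bw=(sI-A)w$ and $\|Bw\|^2\le\|B\|\,w^TBw$. The norm $\|B\|$ is uniformly bounded on $\mathcal B$.

(b) Take $s=\theta_j(X)$. By (19), applied to $\hat X$, and the Courant–Fischer theorem, there are a unit vector $w'\in(\hat X+F)^\perp$ and a vector $w\in\mathcal U$ such that

$$\|w'-w\|\le\|F\|/\delta,\qquad \rho:=w'^TAw'\ge\lambda_j\big(H^\perp(\hat X+F)\big).$$

Put $r=\|(A-sI)w\|$. By (20),

$$s-\rho\ge r^2/K-C\|F\|r-C\|F\|^2\ge r^2/(2K)-C\|F\|^2.$$

If $l\le\rho\le u$ for consecutive distinct eigenvalues $l,u$ of $A$, then $(A-lI)(A-uI)\succeq0$. This gives Temple's inequality $\|(A-\rho I)w'\|^2\ge(\rho-l)(u-\rho)$. Consequently,

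$$\tfrac g2\,d(\rho)\le\|(A-\rho I)w'\|^2\le\|(A-sI)w'\|^2\le2r^2+C\|F\|^2.$$

Together these estimates give $h(\rho)\le s+C\|F\|^2$ for a sufficiently small $\eta$. Since $h$ is increasing and $h(0)=0\le s$, (21) follows after enlarging $K$. □

Inequality (21) shows that $\theta_j$ can stall only at an eigenvalue or at zero. The next lemma shows that a small perturbation carries it past any wrong eigenvalue, with a probability that does not depend on the size of the perturbation.

**LEMMA 4.7.** *There are $\omega,p,\epsilon_*>0$ with the following property. Let $\lambda>\max\{\lambda_{k+j},0\}$ be an eigenvalue of $A$, let $0<\epsilon\le\epsilon_*$, and suppose that $\theta_j(X)\le\lambda+\omega\epsilon^2$. If $E$ is uniform in the unit ball, then*

$$\Pr\{\theta_j(\hat X+\epsilon E)\le\lambda-2\omega\epsilon^2\}\ge p.$$

*Proof.* We shall choose $\omega\le1$ and $\epsilon_*\le1$. Let $U$ be an orthonormal basis of the subspace $\mathcal U$ in Lemma 4.6(a) for $s=\lambda+\omega\epsilon^2$.

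Let $\mathcal N$ be the span of the eigenvectors of $A$ with eigenvalues below $\lambda$. Then $\dim\mathcal N\ge n-k-j+1=\dim\mathcal U$. Let $T$ equal $(\lambda I-A)^{1/2}$ on $\mathcal N$ and zero on $\mathcal N^\perp$. There is a polar decomposition $TU=O\Sigma$ in which $\Sigma\succeq0$ and the columns of $O$ are orthonormal and lie in $\mathcal N$.

Put $J=T^\dagger OU^T$, so that $\|J\|\le g^{-1/2}$. For $w=Ux$ we have

$$(Jw)^T(\lambda I-A)w=x^T\Sigma x\ge0,\qquad (Jw)^T(\lambda I-A)Jw=\|w\|^2.$$

Hence, for $t\ge0$,

$$(w+tJw)^T(\lambda I-A)(w+tJw)\ge w^T(\lambda I-A)w+t^2\|w\|^2. \tag{22}$$

Take $t=\tau\epsilon$ and $X_1=(I+tJ)^{-T}\hat X$, so that $X_1^\perp=(I+tJ)\hat X^\perp$. Fix $\tau\in(0,1]$ so small that $\|tJ\|\le1/5$ and $\|X_1-\hat X\|_F\le\epsilon/2$.

Now let $\|X'-X_1\|_F\le\nu\epsilon$, where $\nu\le1/2$ is a small constant. By (19), $X'^\perp$ contains a subspace of dimension $n-k-j+1$ consisting of vectors

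$$w'=w+tJw+y,\qquad w\in\mathcal U,\quad \|y\|\le C\nu\epsilon\|w\|.$$

Let $\|w\|=1$ and $r=\|(A-sI)w\|$. Then $\|(\lambda I-A)(w+tJw)\|\le r+C\epsilon$. By (20) and (22),

$$w'^T(\lambda I-A)w'\ge r^2/K-\omega\epsilon^2+\tau^2\epsilon^2-C\nu\epsilon(r+\epsilon)\ge(\tau^2-\omega-C\nu)\epsilon^2.$$

Choose $\omega=\tau^2/8$, and choose $\nu$ so small that $C\nu\le\omega$ and $\|w'\|^2\le2$. The right side is then at least $2\omega\epsilon^2\|w'\|^2$. Thus $\theta_j(X')\le\lambda-2\omega\epsilon^2$, provided that $2\omega\epsilon_*^2\le g$.

The admissible matrices $X'$ form a ball of radius $\nu\epsilon$ inside the ball of radius $\epsilon$ about $\hat X$. So $p=\nu^{nk}$ suffices. □

### 4.3. Convergence of Algorithm 1

*Proof of Theorem 4.1.* Fix $j$ and write $\theta^i=\theta_j(X^i)$. For large $i$, (21) gives

$$h(\theta^{i+1})\le\theta^i+K\epsilon_i^2\|E^i\|_F^2. \tag{23}$$

If $d(s)>0$ and $i$ is large, then $\theta^i\le s$ implies $h(\theta^{i+1})<h(s)$, and so $\theta^{i+1}<s$. The bounded sequence $\theta^i$ therefore converges. By (23), its limit lies in $\{0,\lambda_1,\dots,\lambda_n\}$. To prove (15), it suffices to exclude each eigenvalue $\lambda>\max\{\lambda_{k+j},0\}$ as a limit.

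Put $x_i=(\theta^i-\lambda)/\epsilon_i^2$. On the event $\theta^i\to\lambda$, we have $d(\theta^{i+1})=|\theta^{i+1}-\lambda|$ for large $i$. Then (23) and $\epsilon_{i+1}/\epsilon_i\to1$ give

$$x_{i+1}+\tfrac\eta2|x_{i+1}|\le x_i+K\|E^i\|_F^2 \tag{24}$$

for large $i$. In particular, $\limsup x_i\le2K/\eta$.

If $x_i\le-K/\eta$ at some large index, then (23) gives $(1-\eta)(\theta^{i+1}-\lambda)\le(1-\eta)(\theta^i-\lambda)$. Thus $\theta^{i+1}\le\theta^i<\lambda$ and $x_{i+1}\le x_i$. By induction this contradicts $\theta^i\to\lambda$. So $|x_i|\le3K/\eta$ for all large $i$ on this event.

Call step $i$ *favorable* in either of two cases:

- $|x_i|\ge\omega$ and $K\|E^i\|_F^2\le\eta\omega/8$;
- $|x_i|<\omega$ and $x_{i+1}\le-2\omega$.

By Lemma 4.7, the conditional probability of a favorable step, given the past, is bounded below by a positive constant for all large $i$. By the conditional Borel–Cantelli lemma, favorable runs of every length occur infinitely often, almost surely.

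Whenever (24) holds, a favorable step lowers $x_i$ by at least $\eta\omega/8$. This is clear in the second case. In the first case, the contrary would give $|x_{i+1}-x_i|\le\eta\omega/8$ and hence $|x_{i+1}|\ge7\omega/8$, which violates (24). A long favorable run is therefore incompatible with $|x_i|\le3K/\eta$. This proves (15).

Now fix a trajectory that satisfies (15), and let $\mathcal M\subset\mathcal B$ be its set of limit points. Given $X\in\mathcal M$, choose a subsequence along which $X^i\to X$ and $X^{i+1}\to\hat X\in\mathcal M$. Then $\operatorname{range}(\mathcal T(X))\subset\operatorname{range}(\hat X)$. By Proposition 2.1 and (15), $\mathcal E(X)$ is invariant under $A$ and carries exactly the positive numbers among $\lambda_{k+1},\dots,\lambda_n$.

The restriction $A'$ of $A$ to $\mathcal E(X)^\perp$ thus has leading eigenvalues $\lambda_1,\dots,\lambda_k$. On that subspace $D\preceq0$, so (8) gives

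$$\sigma_{\min}^2(\mathcal T(X))\ge4ab\lambda_k>\delta^2.$$

This holds at every limit point, so the correction acts finitely often. Consequently $X^{i+1}-\mathcal T(X^i)\to0$ and $\mathcal T(\mathcal M)=\mathcal M$. If (3) holds, Lemma 4.5 shows that every point of $\mathcal M$ is a global minimizer. □

### 4.4. Convergence of Algorithm 2

We need two standard facts about null sets. We include proofs because $\mathcal T$ is not a diffeomorphism.

**LEMMA 4.8.** *(a) Preimages of null sets under $\mathcal T$ are null.*

*(b) Let the linear map $L$ have an eigenvalue of modulus greater than one. There is $\varepsilon>0$ with the following property. If $\Phi_0,\Phi_1,\dots$ are maps on a bounded open set $\mathcal O$ and each $\Phi_i-L$ is $\varepsilon$-Lipschitz, then the orbit $u_{i+1}=\Phi_i(u_i)$ stays in $\mathcal O$ only for a null set of $u_0$.*

*Proof.* (a) The map $\mathcal T$ is rational, and its derivative at $sX$ tends to $aI$ as $s\to\infty$. Its Jacobian determinant is therefore a nonzero rational function. So $\mathcal T$ is a local diffeomorphism outside a null set, which implies (a).

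(b) Split the space into the generalized eigenspace for the eigenvalues of modulus above one and its invariant complement. In suitable norms, $L$ expands the first by at least $r_2$ and has norm at most $r_1$ on the second, where $1<r_1<r_2$.

Suppose that the difference of two distinct orbits has a first component at least as large as its second. For small $\varepsilon$ this property persists, and the first component grows geometrically. The two orbits cannot both stay in $\mathcal O$. The set in question therefore lies in a Lipschitz graph over the second subspace, which is null. □

*Proof of Theorem 4.2.* By (8) and Weyl's inequality,

$$\sigma_{\min}^2(X_+)\ge4ab\big(\lambda_\ell-\theta_{\ell-k+1}(X)\big).$$

By Proposition 2.1 and (5), the iterates from $X^0\in\Omega_\ell$ stay in a compact subset of $\Omega_\ell$. Their limit set $\mathcal M$ satisfies $\mathcal T(\mathcal M)=\mathcal M$, and every $\theta_j$ is constant on it.

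For $X\in\mathcal M$, the subspace $\mathcal E(X)$ carries at most $\ell-k$ eigenvalues that are at least $\lambda_\ell$. Hence $\lambda_k(A')\ge\lambda_\ell$. If $c\lambda_\ell+\lambda_n\ge0$, Lemma 4.5 shows that every limit point is stationary, with $\sigma_{\min}^2\ge\lambda_\ell$. For $\ell=k$ the leading eigenvalues of $A'$ are $\lambda_1,\dots,\lambda_k$. Together with Proposition 2.3, this proves (a).

For (b), let $\psi=\operatorname{tr}(AP)$ and $\beta=\|\Pi AP\|_F$. Compress (6) by $\Pi_+$ and take traces. Since $D\succeq\lambda_n\Pi$ and $\|\Pi_+P\|_F=\|\Pi P_+\|_F$,

$$\psi_+-\psi=c\|\Pi_+X\|_F^2+\operatorname{tr}(P_+D)\ge\big(c\,\sigma_{\min}^2(X)+\lambda_n\big)\|\Pi P_+\|_F^2.$$

The coefficient is eventually bounded below by a positive number. Also $\Pi X_+=\alpha\Pi AY$. Thus $\beta_i^2\le C(\psi_{i+1}-\psi_i)$ for large $i$, where constants may now depend on the trajectory.

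Partition $P$ according to the eigenspaces of $A$. Since $\|AP-PA\|_F^2=2\beta^2$, its off-diagonal blocks are $O(\beta)$. As $P^2=P$, the eigenvalues of its diagonal blocks lie within $O(\beta^2)$ of $\{0,1\}$. So $\psi$ lies within $O(\beta^2)$ of a fixed finite set, which must contain $\psi_\infty=\lim\psi_i$. Therefore

$$\psi_\infty-\psi_i\le C\beta_i^2\le C'(\psi_{i+1}-\psi_i)$$

for large $i$, and $\beta_i\to0$ geometrically.

All limit points are stationary, so $Z_i\to I$. By (4), relation (18) holds up to $O(\beta_i)$, whence

$$\|Z_{i+1}-I\|\le(|1-\alpha|+o(1))\|Z_i-I\|+O(\beta_i).$$

Thus $S=\Pi AY+\frac12X(Z-I)$ tends to zero geometrically, and $X^i$ converges R-linearly.

At a full-rank stationary point that is not a minimizer, $\lambda_1(H^\perp)>\lambda_k(H)>0$. By Proposition 2.3, the derivative of $\mathcal T$ there has an eigenvalue greater than one. Cover these points by countably many balls to which Lemma 4.8(b) applies. A sequence converging to one of the points eventually stays in one of the balls. By Lemma 4.8(a), this happens only for a null set of $X^0$. □

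*Proof of Theorem 4.3.* By Proposition 2.3, there are $r>0$ and $\varrho'<1$ such that $e(X^{i+1})\le\varrho'e(X^i)+C\epsilon$ whenever $X^i\in\mathcal O=\{X:e(X)<r\}$ and $\epsilon\le1$. For small $\epsilon$ the iterates cannot leave $\mathcal O$. It suffices to show that they enter it almost surely. The constants below may depend on $\epsilon$.

If $\sigma_{\min}(X^{i+1})\le s$, some column of $X^{i+1}$ lies within $\sqrt k\,s$ of the span of the others. Given $X^i$, this has probability at most $Cs$, uniformly in $X^i$. So the iterates have full rank almost surely, and $\mathbb E\,\sigma_{\min}(X^i)^{-1/2}$ is bounded. By (5),

$$\mathbb E\|X^{i+1}\|^{1/2}\le\sqrt a\,\mathbb E\|X^i\|^{1/2}+C.$$

By Fatou's lemma, almost every trajectory visits some compact set of full-rank matrices infinitely often.

Let $u(X)$ be the probability of ever entering $\mathcal O$ from $X$. Apply Theorem 4.1 with $\delta$ so small that $(\sqrt k+\frac12)\delta<\epsilon$. It provides a finite sequence of full-rank matrices from $X$ to $\mathcal O$, each at Frobenius distance less than $\epsilon$ from the image of its predecessor under $\mathcal T$. By continuity, nearby errors lead from nearby starting points into $\mathcal O$. Hence $u$ is bounded away from zero on compact sets of full-rank matrices.

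The conditional probability of entering $\mathcal O$, given the first $i$ steps, is at least $u(X^i)$. By Lévy's zero-one law it converges to the indicator of that event. The indicator is therefore one almost surely. □

### 4.5. Sharpness of the Threshold

*Proof of Theorem 4.4.* Since $\lambda_k>\lambda_{k+1}$, $f(X^i)\to f^*$ is equivalent to $W_i\to A_k$. Near $A_k$ the correction is inactive, because $\delta^2<\lambda_k$. Using (13), define

$$\Phi(W,F)=\big(\mathcal T(X(W))+F\big)\big(\mathcal T(X(W))+F\big)^T.$$

By the proof of Proposition 2.3, the derivative of $\Phi(\cdot,0)$ at $A_k$ has the eigenvalue $1-\alpha+\alpha\lambda_n/\lambda_k<-1$. So Lemma 4.8(b) applies to all maps $\Phi(\cdot,F)$ with small $F$, on a fixed coordinate neighborhood $\mathcal O$ of $A_k$.

The map $X\mapsto XX^T$ is a submersion onto the semidefinite matrices of rank $k$, so it pulls null sets back to null sets. Taking $F=0$ and using Lemma 4.8(a) proves the claim for Algorithm 2.

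For Algorithm 1, write $X^i=X(W_i)V_i$ with $V_i$ orthogonal whenever $W_i\in\mathcal O$, and put $V_i=I$ otherwise. The uniform distribution on the ball is invariant under rotations. Hence, for each $m$, the matrices $\tilde E^i=E^iV_i^T$, $i\ge m$, are independent, uniform, and independent of $X^m$. While $W_i\in\mathcal O$, we have $W_{i+1}=\Phi(W_i,\epsilon_i\tilde E^i)$.

For large $m$, condition on these matrices. Since $X^m$ has a density, the probability that $W_i\in\mathcal O$ for all $i\ge m$ is zero. A union over $m$ completes the proof. □

### 4.6. Discussions on Convergence Results

Theorem 4.1 has a consequence for the exact iteration. Suppose that (3) holds and that $\mathcal T$ maps a nonempty compact set of full-rank matrices into its interior. For small $\delta$, Algorithm 1 cannot leave this set, so the set contains a global minimizer. In particular, Algorithm 2 has no attracting cycle away from the minimizers.

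The regions $\Omega_\ell$ place no restriction on the scale or the conditioning of $X^0$. In two cases they have full measure:

- If $\lambda_1=\lambda_k>\lambda_{k+1}$, which includes $k=1$ with a simple top eigenvalue, then $\Omega_k=\{X:\det(Q_k^TX)\ne0\}$.
- If $A\succ0$, then $\Omega_n$ contains every full-rank matrix. Theorem 4.2(b) then gives convergence to a global minimizer from almost every starting point for every $\alpha\in(0,2)$.

Formula (12) also explains the benefit of over-relaxation seen in [8]. If $\lambda_n\le0\le\lambda_{k+1}<\lambda_k$, the best step size and its rate are

$$\alpha=\frac{2\lambda_k}{2\lambda_k-\lambda_{k+1}-\lambda_n},\qquad \varrho=\frac{\lambda_{k+1}-\lambda_n}{2\lambda_k-\lambda_{k+1}-\lambda_n}.$$

This step size satisfies (3) strictly, and its rate equals that of optimally shifted subspace iteration.

## 5. Examples

We report no numerical experiments. The following examples can be verified by hand.

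### 5.1. Cycles and Chaos Below the Threshold

Let $\lambda_n<0$, and consider

$$X=[\sqrt{\lambda_1}\,q_1,\dots,\sqrt{\lambda_{k-1}}\,q_{k-1},\ s\,q_n].$$

The map $\mathcal T$ fixes the first $k-1$ columns and sends $s$ to $as+b\lambda_n/s$. For every $\alpha$ there is a cycle $s\mapsto-s$ of non-stationary points, at $s^2=b|\lambda_n|/(1+a)$. Thus no function of $X$ decreases strictly at all non-stationary points.

For $\alpha=1$, the substitution $s=\sqrt{|\lambda_n|}\cot\phi$ turns the iteration into the doubling map $\phi\mapsto2\phi\pmod\pi$. This map has infinitely many cycles and dense orbits. They are present however small $|\lambda_n|$ is.

### 5.2. Behavior at and Beyond the Threshold

Let $k=1$, $\alpha=1$ and $A=\operatorname{diag}(1,-\mu)$.

For $\mu=1$, equality holds in (3), and the power method oscillates. By Theorem 4.2(a), Algorithm 2 still attains the minimum in the limit whenever the first entry of $X^0$ is nonzero.

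For $\mu=2$, condition (3) fails, and $\mathcal T$ exchanges the two points $\frac12(\sqrt5,\pm1)^T$. The map $\mathcal T$ commutes with the reflection $R=\operatorname{diag}(1,-1)$. The derivative of $R\mathcal T$ at its fixed point $\frac12(\sqrt5,1)^T$ has trace $1/9$ and determinant $2/9$, so the cycle is attracting. Both points have the same norm. The default stopping rule of [8], which monitors the relative change in $\|X\|_F$, therefore accepts this non-stationary cycle.

## 6. Concluding Remarks

For symmetric $A$ with $\lambda_k>\max\{\lambda_{k+1},0\}$ and $\alpha\in(0,2)$, the inequality $\alpha(\lambda_k-\lambda_n)\le2\lambda_k$ is necessary and sufficient for almost sure global convergence of Algorithm 1. It is also necessary and sufficient for convergence of the unmodified method throughout $\Omega_k$. The proofs rest on the monotonicity of the complementary eigenvalues $\theta_j$ and on the congruence (10).

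Two questions remain open. Theorems 4.1 and 4.3 give no bound on the length of the initial phase. Also, for general indefinite $A$ satisfying (3) with $\lambda_1>\lambda_k$, we have not proved that the exact, unperturbed iteration converges from almost every starting point outside the regions of Theorem 4.2. Our results exclude other attractors, but they do not exclude a set of positive measure that approaches an unstable chaotic set or the rank-deficient matrices.
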